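# HELLY-TYPE THEOREMS AND CONVERGENCE OF SOLUTION SETS FOR STRICTLY QUASICONNECTED SET OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study set optimization under the order given by the Minkowski difference. The feasible set is a compact subset of $\mathbb R^n$. The objective is locally Lipschitz and strictly *ml*-quasiconnected, and its values are convex bodies in $\mathbb R^d$. We prove that these nonconvex problems have the finite reduction property of convex programs: the optimal value of a feasible scalarized problem is the supremum of the values obtained from at most $n+d$ points of its reference set. The number $n+d$ is optimal for $d\ge2$, and no bound holds without strictness. We deduce a stability theorem for perturbations with compact convex values. After parameters of vanishing probability are discarded, the perturbed solutions generated by $(n+d)$-point reference sets converge to the closure of the solution set. An example shows that the full solution sets need not converge, contrary to a published statement. For the lower set less relation, we show that $n+1$ points certify every weak minimal solution of a continuous, compact-valued, strictly quasiconnected problem.

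**Keywords.** Helly-type theorems; Minkowski difference; Painlevé–Kuratowski convergence; Quasiconnectedness; Set optimization problems.

## 1. Introduction

A set optimization problem is usually solved through approximations of its data, so it matters whether the solutions of the approximating problems converge; see [1] for background. For vector problems this question goes back to Attouch and Riahi [2]. Gutiérrez *et al.* [3] treated set optimization problems in the image space. Karuna and Lalitha [4] and Han *et al.* [5] obtained convergence in the decision space under convexity-type assumptions. Han [6] replaced convexity by cone-quasiconnectedness. Ansari *et al.* [7] transferred this idea to the partial order of Karaman *et al.* [8], which is based on the Minkowski difference. They proposed locally Lipschitz, strictly *ml*-quasiconnected mappings as a setting for stability without convexity.

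This raises the question of how much of convex optimization survives in that setting. Besides excluding spurious local solutions, convexity gives *finite reduction*. By Helly's theorem, the value of a feasible convex program in $N$ variables with finitely many constraints is determined by $N$ of them. This principle underlies semi-infinite programming [9] and the error bounds for sampled constraints [10]. It fails for general nonconvex programs, for which the number of decisive constraints is evaluated a posteriori [11]. In set optimization, Eichfelder *et al.* [12] established finite reduction for the lower set less relation in several classes. These include mappings with a convex graph and mappings with polytopal values.

Connectedness appears too weak for such a principle. The topological Helly theorems of Matoušek [13], Kalai and Meshulam [14], and Goaoc *et al.* [15] require control of the higher homotopy or homology of intersections. Moreover, in $\mathbb R^3$, families with connected intersections have unbounded Helly numbers [15, Example 3].

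We show that *strict* quasiconnectedness nevertheless gives finite reduction, with the same constant as convexity. Let the feasible set be compact in $\mathbb R^n$, and let the objective be locally Lipschitz and strictly *ml*-quasiconnected, with convex bodies in $\mathbb R^d$ as values. Our main result, Theorem 4.1, says that every feasible scalarized problem with a finite reference set is determined by at most $n+d$ of its points. Hence the solutions generated by $(n+d)$-point sets are dense in the solution set. The proof uses no homology. It combines Lipschitz continuity with the fact that quasiconnectedness is assumed for all reference sets at once.

This leads to a stability theorem. The convergence of the full solution sets asserted in [7, Theorems 4.1 and 4.2] fails, even for intervals (Example 5.1). Finite reduction, however, supplies a fixed finite-dimensional space of parameters. Under the assumptions above, and for perturbations with compact convex values, the spurious solutions come from parameter sets of vanishing probability, and the remaining solutions converge to the closure of the whole solution set (Theorem 5.1).

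Section 2 contains the definitions and the scalarization. In Section 3, we bound the number of decisive constraints for two classes of nonconvex programs. In Section 4, we derive the finite reduction theorems for the Minkowski difference order and the lower set less relation, and discuss sharpness. Section 5 deals with perturbation and sampling.

## 2. Preliminaries

Let $X=\mathbb R^n$ and $Y=\mathbb R^d$, where $n,d\ge1$. Let $K\subseteq Y$ be a closed convex pointed cone, and fix $e\in\operatorname{int}K$. We write $\mathbb B$ for the closed Euclidean unit ball, $d_H$ for the Hausdorff distance, and $h_A$ for the support function of $A$. A *convex body* is a compact convex set with nonempty interior. Inequalities in $\mathbb R^m$ are coordinatewise, $\mathbf e_i$ are the coordinate vectors, and $\mathbf 1=(1,\dots,1)$.

For a sequence of sets $A_\nu$, the set $\operatorname{Li}A_\nu$ consists of the limits of sequences $a_\nu\in A_\nu$, and $\operatorname{Ls}A_\nu$ consists of the limits along subsequences. We write $A_\nu\xrightarrow{PK}A$ if both equal $A$. Every sequence of subsets of a Euclidean space has a subsequence that converges in this sense, possibly to the empty set [16, Theorem 4.18].

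**Definition 2.1.** [1, 8] For nonempty $A,B\subseteq Y$,
$$A\preceq^{ml}B\ :\Leftrightarrow\ B\subseteq A+k\ \text{ for some }k\in K,\qquad A\preceq^{l}B\ :\Leftrightarrow\ B\subseteq A+K.$$
The relations $\prec^{ml}$ and $\prec^l$ are obtained by replacing $K$ with $\operatorname{int}K$.

Thus $A\preceq^{ml}B$ means that the Minkowski difference $\{y:y+B\subseteq A\}$ meets $-K$. For a nonempty compact set $S\subseteq X$ and $F:S\rightrightarrows Y$, consider the problem
$$\text{Minimize }F(x),\quad\text{subject to }x\in S.\tag{SOP}$$

**Definition 2.2.** [8] A point $\bar x\in S$ is an *ml-minimal solution* if $x\in S$ and $F(x)\preceq^{ml}F(\bar x)$ imply $F(x)=F(\bar x)$. It is a *weak ml-minimal solution* if no $x\in S$ satisfies $F(x)\prec^{ml}F(\bar x)$.

We denote these solution sets by $E$ and $W$; one has $E\subseteq W$. Weak *l*-minimal solutions are defined with $\prec^l$.

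**Definition 2.3.** [7] The mapping $F$ is *ml-quasiconnected* if $\{x\in S:F(x)\preceq^{ml}A\}$ is path connected or empty for every nonempty $A\subseteq Y$. It is *strictly ml-quasiconnected* if any two distinct points of such a set are joined by a path $\gamma:[0,1]\to S$ with $F(\gamma(t))\prec^{ml}A$ for $0<t<1$.

Strict *l*-quasiconnectedness is defined in the same way with $\preceq^l$ and $\prec^l$; compare [6].

**Assumption 2.1.** The set $S$ is compact. The mapping $F$ is locally Lipschitz with respect to $d_H$ and strictly *ml*-quasiconnected, and its values are convex bodies.

Since $S$ is compact, $F$ is then Lipschitz on $S$.

We use a scalarization of Gerstewitz type; compare [8]. The function
$$\psi(z)=\min\{t\in\mathbb R:z+te\in K\}$$
is sublinear and Lipschitz. It satisfies $\psi(z+te)=\psi(z)-t$, $K=\{\psi\le0\}$ and $\operatorname{int}K=\{\psi<0\}$. For a nonempty compact *reference set* $A\subseteq Y$, consider
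$$\text{Minimize }\psi(z),\quad\text{subject to }x\in S,\ z\in Y,\ A\subseteq F(x)+z.\tag{$P_A$}$$
Let $v(A)$ be its optimal value and $\varphi_A(x)$ its optimal value for fixed $x$, with $\min\emptyset=+\infty$. Then
$$F(x)\preceq^{ml}A+te\Leftrightarrow\varphi_A(x)\le t,\qquad F(x)\prec^{ml}A+te\Leftrightarrow\varphi_A(x)<t.\tag{2.1}$$
Note that $v(A)<\infty$ exactly when some value of $F$ contains a translate of $A$.

**Lemma 2.1.** *Let Assumption 2.1 hold.*

(a) *The function $v$ is nondecreasing under inclusion and lower semicontinuous with respect to $d_H$.*

(b) *If $v(A)<\infty$, then $\varphi_A$ has exactly one minimizer, denoted by $x(A)$. If $(x,z)$ is feasible but not optimal for $(P_A)$, then there are feasible pairs $(x',z')$ with $\psi(z')<\psi(z)$ and $x'$ arbitrarily close to $x$.*

(c) *If $d_H(A_\nu,A)\to0$ and $v(A_\nu)\le v(A)<\infty$, then $v(A_\nu)\to v(A)$ and $x(A_\nu)\to x(A)$.*

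(d) *Every $x(A)$ belongs to $E$, and every $\bar x\in W$ equals $x(F(\bar x))$. In particular, $E=W$.*

*Proof.* If $A_\nu\to A$, then any sequence of feasible pairs for $(P_{A_\nu})$ is bounded, and its cluster points are feasible for $(P_A)$. This gives (a) and the existence of minimizers.

By (2.1), two distinct points at which $\varphi_A\le t$ are joined by a path on whose interior $\varphi_A<t$. Taking $t=v(A)$ gives uniqueness. If $x\neq x(A)$, taking $t=\psi(z)$ and joining $x$ to $x(A)$ gives the second part of (b). If $x=x(A)$, an optimal pair serves. Part (c) follows from the first paragraph and uniqueness.

If $F(x)\preceq^{ml}F(x(A))$, then $\varphi_A(x)\le v(A)$, so $x=x(A)$. If $\bar x\in W$, then (2.1) gives $v(F(\bar x))\ge0\ge\varphi_{F(\bar x)}(\bar x)$. This proves (d). □

**Example 2.1.** Let $S\subseteq\mathbb R^3$ be a union of finitely many meridians of the unit sphere, and let $F(x)=x_3e+\mathbb B$. When $\varphi_A$ is finite, it equals $x_3$ plus a constant. Paths through the south pole show that Assumption 2.1 holds. Thus the assumption places no bound on the first Betti numbers of the sublevel sets.

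We shall use the following elementary form of Eilenberg's coarea inequality.

**Lemma 2.2.** *Let $H$ be a subset of a Euclidean space that can be covered by $O(\varepsilon^{-p})$ sets of diameter at most $\varepsilon$ as $\varepsilon\downarrow0$. Let $G:H\to\mathbb R^l$ be Lipschitz, where $l\ge0$. Then, for almost every $y\in\mathbb R^l$, every nonempty convex subset of $G^{-1}(y)$ has dimension at most $p-l$.*

*Proof.* A nonempty convex set of dimension $r$ needs at least $c\varepsilon^{-r}$ covering sets, for some $c>0$. This settles the case $l=0$.

For $l\geq 1$, enclose the image of each covering set in a ball of radius $O(\varepsilon)$. Let $N_\varepsilon(y)$ be the number of these balls that contain $y$. Then $G^{-1}(y)$ is covered by $N_\varepsilon(y)$ of the sets, and $\int N_\varepsilon=O(\varepsilon^{l-p})$. By Fatou's lemma, $\liminf\varepsilon^{p-l}N_\varepsilon(y)<\infty$ for almost every $y$, along a fixed sequence $\varepsilon\downarrow0$. For such $y$, we obtain $r\le p-l$. □

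## 3. Decisive Constraints of Nonconvex Programs

Let $m\ge2$, and let $f,g_1,\dots,g_m:S\times\mathbb R^d\to\mathbb R$. In this section $d=0$ is allowed. Put $g=(g_1,\dots,g_m)$ and $\mathcal O=(-\infty,0)^m$. For $b\in\mathcal O$, define
$$C(b)=\{w=(x,z):g(w)\le b\},\qquad V(b)=\min_{C(b)}f,\qquad M(b)=\operatorname*{argmin}_{C(b)}f.$$

**Assumption 3.1.**

(a) The functions $f$ and $g_i$ are Lipschitz with constant $\Lambda>0$ and convex in $z$. The set $\Omega=\{w:g(w)\le0\}$ is compact.

(b) If $V(b)<\infty$, then $M(b)=\{x(b)\}\times Z(b)$ for a single point $x(b)$.

(c) If $(x,z)\in C(b)\setminus M(b)$, then there are $(x',z')\in C(b)$ with $f(x',z')<f(x,z)$ and $x'$ arbitrarily close to $x$.

The sets $Z(b)$ are compact and convex, and $V$ is nonincreasing and lower semicontinuous. Suppose that $V(b)<\infty$. By compactness, for each $\varepsilon>0$,
$$M(b')\subseteq M(b)+\varepsilon\mathbb B\quad\text{for all }b'\ge b\text{ sufficiently close to }b.\tag{3.1}$$
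Also, if $b'\ge b$ and $V(b')=V(b)$, then $M(b)\subseteq M(b')$, and so $x(b')=x(b)$.

There are two difficulties: $V$ may jump, and $Z(b)$ need not be a singleton. We first show that jumps almost never occur at the end of a segment on which $V$ is constant. Call $b\in\mathcal O$ *regular* if, for every $i$ and every $\theta>0$ with $b+\theta\mathbf e_i\in\mathcal O$,
$$V(b+t\mathbf e_i)=V(b)<\infty\ \text{ for }0\le t<\theta\quad\Longrightarrow\quad V(b+\theta\mathbf e_i)=V(b).$$

**Lemma 3.1.** *Under Assumption 3.1, almost every $b\in\mathcal O$ is regular.*

*Proof.* Fix $i$. For $q\in\mathbb Q$ and $\beta=(b_j)_{j\ne i}\in(-\infty,0)^{m-1}$, put
$$\tau_q(\beta)=\min\{g_i(w):w\in\Omega,\ f(w)\le q,\ g_j(w)\le b_j\text{ for }j\ne i\}.$$
These functions are nonincreasing and lower semicontinuous. On each line parallel to $\mathbf 1$, the function $\tau_q$ has a finite derivative at almost every point where it is finite. If two such functions agree and are differentiable at a point of the line, then their derivatives agree, unless the point is isolated in their coincidence set. There are only countably many isolated points.

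By Fubini's theorem, almost every $\beta$ therefore has the following property:

($*$) Each $\tau_q$ that is finite at $\beta$ has a finite derivative there in the direction $\mathbf 1$, and functions with equal finite values at $\beta$ have equal derivatives.

The sets involved are Borel, since monotonicity allows the derivatives to be computed with rational increments.

Let $\beta$ satisfy ($*$), and suppose that regularity fails at $b$ for the index $i$ and some $\theta>0$. Put $c=b+\theta\mathbf e_i$, so that $V(c)<V(b)$. Then $\tau_q(\beta)=c_i$ for every rational $q\in(V(c),V(b))$. All these functions therefore have the same finite derivative $-\sigma$ at $\beta$.

Take $(x,z)\in M(b)$ and $\delta>0$. By Assumption 3.1(c), there is $(x',z')\in C(c)$ with $\|x'-x\|\le\delta$ and $f(x',z')<V(b)$. Choose a rational $q\in(f(x',z'),V(b))$. For small $\varepsilon>0$, the point $w=(x',(1-\varepsilon)z'+\varepsilon z)$ satisfies
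$$f(w)\le q,\qquad g_j(w)\le b_j+\varepsilon\Lambda\delta\quad(j\ne i),\qquad g_i(w)\le c_i-\varepsilon\theta+\varepsilon\Lambda\delta.$$
In particular, $w\in\Omega$. Hence
$$\tau_q(\beta+\varepsilon\Lambda\delta\mathbf 1)\le\tau_q(\beta)-\varepsilon(\theta-\Lambda\delta).$$
Letting $\varepsilon\downarrow0$ gives $\sigma\Lambda\delta\ge\theta-\Lambda\delta$. Since $\sigma$ does not depend on $\delta$, this is impossible for small $\delta$. □

**Theorem 3.1.** *Let Assumption 3.1 hold, and let $b^0\in\mathcal O$. Suppose that there are points $w_0,w_1,\dots,w_m$ such that $g(w_0)<b^0$ and, for $i=1,\dots,m$,*
$$f(w_i)<V(b^0),\qquad g_i(w_i)<0,\qquad g_j(w_i)<b_j^0\quad(j\ne i).$$
*Then $m\le n+d$.*

*Proof.* The idea is to make the constraints tight one after another, at a cost of at least one dimension of the optimal set for each constraint.

*Step 1: Limit pairs.* Call $b\in\mathcal O$ *good* if, for each nonempty $I\subseteq\{1,\dots,m\}$, almost every point of $(b+\mathbb R^I)\cap\mathcal O$ is regular. Here $\mathbb R^I$ is the coordinate subspace. By Lemma 3.1 and Fubini's theorem, almost every point is good.

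The hypotheses persist near $b^0$, because $V$ is lower semicontinuous. Apply Lemma 2.2 to $\Omega$ and to all the maps $(g_j)_{j\in T}$, where $T\subseteq\{1,\dots,m\}$. After moving $b^0$ slightly, we may assume that $b^0$ is good and that
$$\#\{j:g_j=b_j^0\text{ on }M(b^0)\}+\dim Z(b^0)\le n+d.\tag{3.2}$$
Put $\bar x=x(b^0)$, $\bar V=V(b^0)$, $\gamma_j=g_j(\bar x,\cdot)$, and
$$\mathcal U=\{a\in\mathcal O:g_j(w_i)<a_j\text{ for all distinct }i,j\in\{1,\dots,m\}\}.$$

A *limit pair* is a pair $(a,Z)$, with $a\in\mathcal U$ and $Z$ nonempty, compact and convex, for which there are good points $a^\nu\to a$ satisfying
$$V(a^\nu)\to\bar V,\qquad d_H\big(M(a^\nu),\{\bar x\}\times Z\big)\to0.$$
For a limit pair, $\gamma_j\le a_j$ on $Z$ for all $j$. Let $T(a,Z)=\{j:\gamma_j=a_j\text{ on }Z\}$. By (3.2), there is a limit pair with
$$|T(a,Z)|+\dim Z\le n+d.\tag{3.3}$$
Among the limit pairs satisfying (3.3), choose one for which $r=\dim Z$ is least, and put $T=T(a,Z)$. It suffices to prove that $|T|=m$. Suppose instead that $I=\{1,\dots,m\}\setminus T$ is nonempty, and fix $i\in I$.

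*Step 2: Relaxing the constraint $i$.* Let $L$ be the affine hull of $Z$, and let $z_0$ be a relative interior point of $Z$. A convex function that attains its maximum over $Z$ at $z_0$ is constant on $Z$. Hence there is $\delta>0$ such that
$$\gamma_j(z_0)<a_j-2\delta\quad(j\in I).$$
We take $\delta$ so small that $a-s\in\mathcal U$ for all $s\in(0,\delta)^I\subseteq\mathbb R^I$.

Write $x^\nu=x(a^\nu)$ and $V^\nu=V(a^\nu)$, and choose $z_0^\nu\in Z(a^\nu)$ with $z_0^\nu\to z_0$. Passing to a subsequence, we may assume that
$$g_j(x^\nu,z_0^\nu)\le a_j^\nu-\delta\quad(j\in I),\tag{3.4}$$
and that the sets
$$N^\nu=\{w\in\Omega:f(w)<V^\nu,\ g_j(w)\le a_j^\nu\text{ for }j\in T\}$$
converge in the Painlevé–Kuratowski sense to a set $N$. Note that $N$ is fixed before $s$ is chosen.

Let $\Sigma$ be the set of $s\in(0,\delta)^I$ for which all the points $a^\nu-s$ are regular. It has full measure, because the $a^\nu$ are good. Fix $s\in\Sigma$. By (3.4), $V(a^\nu-s)=V^\nu$.

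Obtain $c^\nu$ from $a^\nu-s$ by raising the $i$th coordinate to the supremum of the levels at which $V$ still equals $V^\nu$. For large $\nu$, the point $w_i$ satisfies all the other constraints, and $f(w_i)<V^\nu$. Thus
$$a_i^\nu\le c_i^\nu\le g_i(w_i)<0.$$
By regularity, $V(c^\nu)=V^\nu$. Consequently, $x(c^\nu)=x(a^\nu-s)=x^\nu$.

Using (3.1) twice, choose first $\hat c^\nu=c^\nu+t_\nu\mathbf e_i\in\mathcal O$ with $0<t_\nu<1/\nu$, and then a good point $\tilde c^\nu\ge\hat c^\nu$ within distance $1/\nu$ of $\hat c^\nu$, such that
$$M(\hat c^\nu)\subseteq M(c^\nu)+\nu^{-1}\mathbb B,\qquad M(\tilde c^\nu)\subseteq M(\hat c^\nu)+\nu^{-1}\mathbb B.\tag{3.5}$$
Along a subsequence depending on $s$, we have $c^\nu\to c$ and $M(\tilde c^\nu)\to\{\bar x\}\times Z_s$ in the Hausdorff metric. By (3.5), $V(\tilde c^\nu)\to\bar V$. Moreover,
$$c_j=a_j\ \ (j\in T),\qquad c_j=a_j-s_j\ \ (j\in I\setminus\{i\}),\qquad a_i\le c_i<0.$$
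Hence $(c,Z_s)$ is a limit pair. We claim that:

(A) $\gamma_i=c_i$ on $Z_s$, and $\{\bar x\}\times Z_s\subseteq N$;

(B) $Z_s\subseteq L$, and $\gamma_j=c_j$ on $Z_s$ for all $j\in T$;

(C) no $w\in N$ satisfies $g_j(w)<c_j$ for all $j\in I$.

Let $z\in Z_s$. By (3.5), $(\bar x,z)$ is a limit of points of $M(\hat c^\nu)$. By the definition of $c^\nu$, we have $f<V^\nu=V(c^\nu)$ at these points. They therefore lie in $N^\nu$ and satisfy $g_i>c_i^\nu$. This proves (A).

Again by (3.5), $z=\lim z^\nu$ with $z^\nu\in Z(c^\nu)$. We have $c_j^\nu\le a_j^\nu$ for $j\ne i$, and $g_i(x^\nu,z^\nu)\le0$. By (3.4) and convexity, $(1-\lambda)z_0^\nu+\lambda z^\nu\in Z(a^\nu)$ for a small $\lambda>0$ independent of $\nu$. Thus $(1-\lambda)z_0+\lambda z\in Z$, and so $z\in L$. For $j\in T$, convexity gives $a_j\le(1-\lambda)a_j+\lambda\gamma_j(z)$. Since $\gamma_j(z)\le c_j=a_j$, this proves (B).

A point violating (C) would be a limit of points $w^\nu\in N^\nu$. For large $\nu$ in the subsequence, these would belong to $C(c^\nu)$ and satisfy $f(w^\nu)<V(c^\nu)$, which is impossible.

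*Step 3: The sets $Z_s$ lie on one Lipschitz hypersurface.* Let $H=\bigcup_{s\in\Sigma}Z_s$. This is a nonempty bounded subset of $L$. Choose $\rho>0$ such that $\gamma_j<a_j-\delta$ on $D=L\cap(z_0+\rho\mathbb B)$ for all $j\in I$. Then
$$(1-\lambda)z+\lambda y\notin H\qquad(z\in H,\ y\in D,\ 0<\lambda\le1).\tag{3.6}$$
Indeed, let $z\in Z_s$, with associated vector $c$. By convexity, $\gamma_j<c_j$ at the point in (3.6), for all $j\in I$. So (A) and (C) exclude this point from $H$. In particular, $H\cap D=\emptyset$, and hence $r\ge1$.

Take two points $z=z_0+\alpha u$ and $z'=z_0+\alpha'u'$ of $H$, where $u,u'$ are unit vectors and
$$\rho<\alpha'\le\alpha\le R:=\sup_{y\in H}\|y-z_0\|.$$
If $\alpha'<\alpha$, put $\lambda=1-\alpha'/\alpha$ and $y=z_0+\alpha'(u'-u)/\lambda$. Then $z'=(1-\lambda)z+\lambda y$, so $y\notin D$. This gives $\alpha-\alpha'\le R^2\|u-u'\|/\rho$. In all cases,
$$\|z-z'\|\le(R+R^2/\rho)\|u-u'\|.$$
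Thus $H$ is a Lipschitz image of a subset of an $(r-1)$-dimensional sphere. It can therefore be covered by $O(\varepsilon^{-(r-1)})$ sets of diameter at most $\varepsilon$.

*Step 4: Counting dimensions.* Apply Lemma 2.2 to $H$ and to the maps $(\gamma_j)_{j\in J}$, for all $J\subseteq I\setminus\{i\}$. Choose $s\in\Sigma$ so that none of the vectors $(a_j-s_j)_{j\in J}$ is exceptional. By (A) and (B), $T(c,Z_s)=T\cup\{i\}\cup J$ for one such $J$. Hence
$$\dim Z_s\le r-1-|J|.$$
The limit pair $(c,Z_s)$ satisfies (3.3) and has dimension less than $r$. This contradicts the choice of $(a,Z)$. □

**Remark 3.1.** The case $d=0$ concerns ordinary Lipschitz programs on a compact subset of $\mathbb R^n$. If every feasible right-hand side gives exactly one local minimizer, then at most $n$ constraints determine the optimal value. To see this, pass to a minimal subsystem with the same value, subtract constants so that $g<0$ on $S$, and raise the right-hand side slightly.

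When all the functions enter symmetrically, continuity is enough, and only global minimizers have to be counted.

**Theorem 3.2.** *Let $f_1,\dots,f_m$ be continuous on a nonempty compact set $S\subseteq\mathbb R^n$. Suppose that, for every $b\in\mathbb R^m$, the function $\max_i(f_i-b_i)$ has at most $\kappa$ global minimizers. Then there is a nonempty index set $I$ with $|I|\le\kappa(n+1)$ such that*
$$\min_S\max_{i\in I}f_i=\min_S\max_{1\le i\le m}f_i.$$

*Proof.* The hypothesis passes to subfamilies, by taking the other $b_i$ large. We may therefore assume that $m\ge2$ and that deleting any function lowers the minimum. After subtracting a constant, we have $\min_S\max_if_i>0$, while there are $y_i\in S$ with $f_j(y_i)<0$ for $j\ne i$.

The open sets $\{f_i>0\}$ cover $S$. Since $S$ has covering dimension at most $n$, there are closed sets $D_i\subseteq\{f_i>0\}$ covering $S$ such that no point belongs to more than $n+1$ of them [17].

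Let $\Delta$ be the standard simplex in $\mathbb R^m$, and write $\mathbf f=(f_1,\dots,f_m)$. The set
$$Q=\{(t,\rho)\in\Delta\times[0,\infty):\text{no }x\in S\text{ satisfies }\mathbf f(x)<\rho t\}$$
is closed and contains $\Delta\times\{0\}$. It is bounded, as one sees by using $y_i$ for an index with $t_i\ge1/m$. Put
$$\rho(t)=\max\{\rho:(t,\rho)\in Q\},\qquad \Gamma(t)=\{x\in S:\mathbf f(x)\le\rho(t)t\}.$$
By compactness, $\Gamma(t)\ne\emptyset$. It is the set of minimizers of $\max_i(f_i-\rho(t)t_i)$, so $|\Gamma(t)|\le\kappa$. Since $\rho(\cdot)$ is upper semicontinuous and $t\ge0$, the graph of $\Gamma$ is closed.

The sets $T_i=\{t\in\Delta:\Gamma(t)\cap D_i\ne\emptyset\}$ are therefore closed and cover $\Delta$. Also, $t\in T_i$ implies $t_i>0$. Thus each face of $\Delta$ is covered by the sets indexed by its vertices. By the Knaster–Kuratowski–Mazurkiewicz lemma [18], the $T_i$ have a common point $t$. Then $\Gamma(t)$ meets every $D_i$, and so $m\le\kappa(n+1)$. □

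**Remark 3.2.** The bound is attained. Let $S$ consist of $\kappa$ disjoint copies of $\mathbb B$, and let $p_0,\dots,p_n$ be the vertices of a regular simplex inscribed in $\mathbb B$. Define $f_{lj}(x)=\|x-p_j\|^2$ on the $l$th copy and $f_{lj}(x)=\|x\|^2-2$ on the others. Each shifted maximum is strictly convex on each copy. The minimax value is $1$, and deleting any function lowers it.

The same bound occurs in the theorems of Amenta [19] and Kalai and Meshulam [14], where intersections consist of at most $\kappa$ convex or topologically trivial pieces. Theorem 3.2 assumes nothing about the topology of the intersections. The device of raising right-hand sides as far as possible, used in both theorems above, comes from integer programming; see Scarf [20] and Hoffman [21].

## 4. Finite Reduction of Set Optimization Problems

All reference sets below are nonempty.

**Theorem 4.1.** *Let Assumption 2.1 hold, and let $A\subseteq Y$ be compact with $v(A)<\infty$. Then*
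$$v(A)=\sup\{v(B):B\subseteq A,\ |B|\le n+d\}.\tag{4.1}$$
*If $A$ is finite, then some such $B$ satisfies $v(B)=v(A)$ and $x(B)=x(A)$. Moreover, every $\bar x\in E$ is a limit of solutions $x(B)\in E$ with $B\subseteq F(\bar x)$ and $|B|\le n+d$.*

*Proof.* First let $A$ be finite. Let $B=\{a_1,\dots,a_m\}$ be a minimal subset with $v(B)=v(A)$. An optimal pair for $(P_A)$ is optimal for $(P_B)$, so $x(B)=x(A)$. Suppose that $m>n+d$.

Since $m\ge d+2$, Radon's theorem splits $B$ into two parts whose convex hulls have a common point $c$. Then $c\in\operatorname{conv}(B\setminus\{a_i\})$ for every $i$. Let $(x_0,z_0)$ be optimal for $B$, and let $(x_i,z_i)$ be optimal for $B\setminus\{a_i\}$. Each body $G_l=F(x_l)+z_l$, $0\le l\le m$, contains $c$. By minimality, $\psi(z_i)<v(B)$ for $i\ge1$.

Choose $p_l\in\operatorname{int}G_l$. For $0<\varepsilon<1$, put
$$a_j'=(1-\varepsilon)a_j+\varepsilon c,\qquad z_l'=z_l+\varepsilon(c-p_l),\qquad B'=\{a_1',\dots,a_m'\}.$$
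Since $(1-\varepsilon)G_l+\varepsilon p_l\subseteq\operatorname{int}G_l$, the interior of $F(x_l)+z_l'$ contains $c$ and every $a_j'$ with $j\ne l$. By lower semicontinuity of $v$, we can fix $\varepsilon$ so that $\psi(z_i')<v(B')$ for all $i\ge1$. Choose $\rho>0$ such that $c+\rho\mathbb B$ lies in all these interiors.

Define $D_j=\operatorname{conv}(\{a_j'-c\}\cup\rho\mathbb B)$ and
$$f(x,z)=\psi(z),\qquad g_j(x,z)=\max_{\|u\|=1}\frac{\langle u,c-z\rangle-h_{F(x)}(u)}{h_{D_j}(u)}.$$
The denominators are at least $\rho$. Hence these functions are Lipschitz, and they are convex in $z$. For $\beta\le0$,
$$g_j(x,z)\le\beta\quad\Longleftrightarrow\quad c+|\beta|D_j\subseteq F(x)+z,$$
and strict inequality corresponds to inclusion in the interior. Thus $\Omega=\{(x,z):c\in F(x)+z\}$ is compact. For $b\in\mathcal O$, minimizing $f$ over $C(b)$ is exactly the problem $(P_{A_b})$ with
$$A_b=\bigcup_{j=1}^m(c+|b_j|D_j).$$
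Assumption 3.1 therefore follows from Lemma 2.1(b).

Take $b^0=-\mathbf 1$ and $w_l=(x_l,z_l')$. Since $B'\subseteq A_{b^0}$, we have $V(b^0)\ge v(B')>f(w_i)$ for $i\ge1$. The other hypotheses of Theorem 3.1 follow from the interior inclusions above. Hence $m\le n+d$, a contradiction.

For compact $A$, choose finite sets $A_\nu\subseteq A$ with $d_H(A_\nu,A)\to0$. By Lemma 2.1(c), $v(A_\nu)\to v(A)$ and $x(A_\nu)\to x(A)$. Applying the finite case to $A_\nu$ proves (4.1). The last assertion follows on taking $A=F(\bar x)$ and using Lemma 2.1(d). □

Say that $A$ is *dominated* if $F(x)\preceq^{ml}A$ for some $x\in S$, that is, if $v(A)\le0$.

**Corollary 4.1.** *Let Assumption 2.1 hold, and let $A\subseteq Y$ be compact. Then $A$ is dominated in each of the following cases:*

(a) *some value of $F$ contains a translate of $A$, and every subset of $A$ with at most $n+d$ points is dominated;*

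(b) *every subset of $A$ with at most $n+2d$ points is dominated.*

*Proof.* Part (a) follows from (4.1). For (b), by (a) and lower semicontinuity of $v$, it suffices to show that a minimal finite set $A'$ with $v(A')=\infty$ has at most $n+2d$ points. We adapt a standard argument from generalized linear programming; compare [19].

Singletons have finite value, so $|A'|\ge2$. Choose $a_0\in A'$ maximizing $v(A'\setminus\{a_0\})$. By Theorem 4.1, some $B\subseteq A'\setminus\{a_0\}$ with $|B|\le n+d$ has the same value. The optimal pairs for $B$ form a set $\{x(B)\}\times Z$ with $Z$ convex. Since $\psi$ is constant on $Z$, we have $\dim Z\le d-1$.

For $a\in A'\setminus B$, the choice of $a_0$ gives $v(A'\setminus\{a\})=v(B)$. So the optimal pairs for $A'\setminus\{a\}$ lie in $\{x(B)\}\times Z$. It follows that the convex sets
$$\{z\in Z:a\in F(x(B))+z\},\qquad a\in A'\setminus B,$$
have empty intersection, while every proper subfamily has a common point. Helly's theorem in the affine hull of $Z$ gives $|A'\setminus B|\le d$. □

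**Example 4.1.** The number $n+d$ in Theorem 4.1 is optimal whenever $d\ge2$.

Let $\psi$ be differentiable at $z_0$; its gradient there is nonzero. Choose distinct unit vectors $u_1,\dots,u_{n+d}$ spanning $Y$, and numbers $\mu_j>0$, such that $\nabla\psi(z_0)=\sum\mu_ju_j$. The matrix with columns $u_j$ does not annihilate $\mu$, so its kernel has a complement containing $\mu$. Let $\ell_j\in X$ be the columns of a matrix whose kernel is this complement. Then $\sum\mu_j\ell_j=0$, and the $n+d$ linear forms
$$\lambda_j(x,y)=\langle\ell_j,x\rangle+\langle u_j,y\rangle$$
are independent.

On a small closed ball $S$ about $0$, put
$$G(x)=\{y\in2\mathbb B:\langle u_j,y\rangle\le1+\langle\ell_j,x\rangle\text{ for all }j\},\qquad F(x)=G(x)+\|x\|^2e.$$
The mapping $G$ is Lipschitz and has a convex graph, and its values contain $\frac12\mathbb B$. Since $\|x\|^2$ is strictly convex, Assumption 2.1 holds with segments as paths.

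Let $A=\{z_0+u_j:1\le j\le n+d\}$, and write $y=z+\|x\|^2e-z_0$. The condition $z_0+u_j\in F(x)+z$ implies $\lambda_j(x,y)\ge0$, and the two are equivalent for small $(x,y)$. Also,
$$\psi(z)=\psi(z_0+y)+\|x\|^2\ge\psi(z_0)+\sum_j\mu_j\lambda_j(x,y),$$
with equality to first order at the origin. Thus $v(A)=\psi(z_0)$. If the $j$th point is deleted, we can make $\lambda_j$ slightly negative and keep the other forms equal to zero. So deleting any point lowers the value.

**Example 4.2.** Without strictness there is no bound, even for $n=3$ and $d=2$. The construction adapts the idea of [15, Example 3].

Let $K=\mathbb R_+^2$ and $m\ge2$. Let $S$ be the union of those edges of $[0,1]^m$ that do not contain $\mathbf 1$. We embed this graph piecewise linearly in $\mathbb R^3$, but keep the coordinates $x_1,\dots,x_m$. For $t\in[0,1]^m$, the set $\{x\in S:x\ge t\}$ is path connected or empty. Indeed, each of its points can be moved up to a vertex, and the graph of a cube stays connected when one vertex is deleted.

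On the curve $\{(t,1/t):t>0\}$, let $q_i$ have abscissa $2i+1$ for $0\le i\le m$, and let $a_i$ have abscissa $2i$ for $1\le i\le m$. Put
$$y_i(x)=x_ia_i+(1-x_i)\frac{q_{i-1}+q_i}{2},$$
$$P(x)=\operatorname{conv}\{q_0,\dots,q_m,y_1(x),\dots,y_m(x)\}+K,\qquad F(x)=P(x)\cap[0,2m+2]^2.$$
Then $F$ is Lipschitz and its values are convex polygons. In the vertical strip between $q_{i-1}$ and $q_i$, the set $P(x)$ depends only on $x_i$ and increases with it. Outside these strips it is constant.

For bounded $A$, let $k_A$ be the coordinatewise least $k\ge0$ such that $a-k\le(2m+2,2m+2)$ for all $a\in A$. Then $F(x)\preceq^{ml}A$ if and only if $A-k_A\subseteq P(x)$. The set of such $x$ is empty or has the form $\{x\in S:x\ge t\}$. Thus $F$ is *ml*-quasiconnected.

Now let $A=\{a_1,\dots,a_m\}$. Every value of $F$ contains $A+(1,1)$, so $v(A)<\infty$. Since $a_i\in P(x)$ exactly when $x_i=1$, every proper subset of $A$ is dominated, whereas $A$ is not.

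For the lower set less relation, neither convex values nor Lipschitz continuity is needed, and the bound does not depend on $d$. For compact $A$, put
$$f_a(x)=\min_{y\in F(x)}\psi(a-y),\qquad \varphi_A^l=\max_{a\in A}f_a.$$
The equivalences (2.1) hold for $\varphi_A^l$ and the relations $\preceq^l$ and $\prec^l$.

**Theorem 4.2.** *Let $S\subseteq\mathbb R^n$ be compact, and let $F$ be $d_H$-continuous with nonempty compact values. Suppose that $\varphi_A^l$ has at most $\kappa$ global minimizers for every finite $A\subseteq Y$. Then $\bar x\in S$ is a weak $l$-minimal solution if and only if there is $B\subseteq F(\bar x)$ with $|B|\le\kappa(n+1)$ such that no $x\in S$ satisfies $F(x)\prec^lB$. If $F$ is strictly $l$-quasiconnected, then the hypothesis holds with $\kappa=1$.*

*Proof.* Sufficiency is clear. For necessity, put $v^l(A)=\min_S\varphi_A^l$. This function is $d_H$-continuous, and $v^l(F(\bar x))\ge0$. Choose finite sets $A_\nu\subseteq F(\bar x)$ converging to $F(\bar x)$.

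Since $f_a-b=f_{a+be}$, Theorem 3.2 gives $B_\nu\subseteq A_\nu$ with $|B_\nu|\le\kappa(n+1)$ and $v^l(B_\nu)=v^l(A_\nu)$. A subsequence converges to a set $B\subseteq F(\bar x)$ with at most $\kappa(n+1)$ points and $v^l(B)\ge0$, as required. The last assertion is proved in the same way as uniqueness in Lemma 2.1(b). □

**Remark 4.1.** Eichfelder *et al.* [12] approximate (SOP) by the vector problem of minimizing $(y^1,\dots,y^p)$ with respect to $K^p$, subject to $x\in S$ and $y^i\in F(x)$. Theorem 4.2 says that this scheme gives exactly the weak *l*-minimal solutions for $p=\kappa(n+1)$. In particular, it is exact with $p=n+1$ for continuous, compact-valued, strictly *l*-quasiconnected mappings on compact feasible sets. No convexity of the feasible set, the graph or the values is required.

## 5. Convergence for Solution Sets

We first show that the full solution sets are not stable.

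**Example 5.1.** Let $S=[0,1]$, $Y=\mathbb R$, $K=\mathbb R_+$, and
$$F(x)=[x,x+1],\qquad F_\nu(x)=[x,x+1+x/\nu].$$
If $A$ has closed convex hull $[\alpha,\beta]$, then $F_\nu(x)\preceq^{ml}A$ exactly when
$$x\le\alpha\quad\text{and}\quad\beta-\alpha\le1+x/\nu.$$
For $\prec^{ml}$, only the first inequality becomes strict. The same holds for $F$, with $x/\nu$ omitted. Hence all these mappings satisfy Assumption 2.1, and $F_\nu\to F$ uniformly. However, $E=W=\{0\}$, while every point of $[0,1]$ is *ml*-minimal for $F_\nu$.

**Remark 5.1.** These data satisfy the hypotheses of Theorems 4.1 and 4.2 in [7], so the upper convergence asserted there does not hold. The gap is in the proof of Theorem 3.3 of [7]. The number $\delta$ in its formula (3.17) depends on $r$, but is kept fixed when $r\to0$. None of our proofs uses those results.

**Definition 5.1.** A sequence $(F_\nu,S_\nu)$ is an *admissible perturbation* of $(F,S)$ if

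(a) the sets $S_\nu\subseteq X$ are nonempty and compact, and $d_H(S_\nu,S)\to0$;

(b) $F_\nu$ is $d_H$-continuous on $S_\nu$, with nonempty compact convex values;

(c) $d_H(F_\nu(x_\nu),F(x))\to0$ whenever $x_\nu\in S_\nu$ and $x_\nu\to x$, also along subsequences.

The perturbed mappings need not be Lipschitz or quasiconnected.

Put $\mathcal A=Y^{n+d}$, and identify a tuple $\mathbf a\in\mathcal A$ with the set of its entries. Let $v_\nu(\mathbf a)$ be the optimal value of $(P_{\mathbf a})$ with data $(F_\nu,S_\nu)$. Let $P_\nu(\mathbf a)$ be the set of optimal points $x$; it is empty if the problem is infeasible. By (2.1), all points of $P_\nu(\mathbf a)$ are weak *ml*-minimal solutions of the perturbed problem. For $\mathcal G\subseteq\mathcal A$, write $P_\nu(\mathcal G)=\bigcup_{\mathbf a\in\mathcal G}P_\nu(\mathbf a)$.

**Theorem 5.1.** *Let Assumption 2.1 hold, and let $\mu$ be a probability measure on $\mathcal A$ with a positive density. There is a set $\mathcal G\subseteq\mathcal A$ of full measure such that the following assertions hold for every admissible perturbation.*

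(a) *Let $\mathbf a\in\mathcal G$. If $v(\mathbf a)<\infty$, then $P_\nu(\mathbf a)\xrightarrow{PK}\{x(\mathbf a)\}$. Otherwise, $P_\nu(\mathbf a)=\emptyset$ for large $\nu$.*

(b) *For all Borel sets $\mathcal G_\nu$ with $\mu(\mathcal G_\nu)\to1$, one has $\operatorname{cl}E\subseteq\operatorname{Li}P_\nu(\mathcal G_\nu)$.*

(c) *There are Borel sets $\mathcal G_\nu$, depending on the perturbation, such that $\mu(\mathcal G_\nu)\to1$ and*
$$P_\nu(\mathcal G_\nu)\xrightarrow{PK}\operatorname{cl}E.$$

*Proof.* Define
$$v^\circ(\mathbf a)=\inf\{\psi(z):x\in S,\ \mathbf a\subseteq\operatorname{int}F(x)+z\},\qquad\mathcal G=\{v^\circ=v\}.$$
The function $v^\circ\ge v$ is upper semicontinuous, so $\mathcal G$ is Borel. If $\mathbf a\subseteq F(x)+z$, $y\in\operatorname{int}F(x)$ and $0<\lambda<1$, then
$$\lambda\mathbf a\subseteq\operatorname{int}F(x)+\lambda z-(1-\lambda)y.$$
Therefore $\limsup_{\lambda\uparrow1}v^\circ(\lambda\mathbf a)\le v(\mathbf a)$.

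Fix $q\in\mathbb Q$ and an open ray from the origin of $\mathcal A$. Each point of the ray with $v<q<v^\circ$ is the outer endpoint of an open interval on which $v^\circ<q$. These intervals are pairwise disjoint, so there are only countably many such points. Integration in polar coordinates shows that $\mathcal G$ has full measure.

(a) Suppose that $\mathbf a\subseteq\operatorname{int}F(x)+z$, and choose $x_\nu\in S_\nu$ with $x_\nu\to x$. The support functions of the convex sets $F_\nu(x_\nu)$ converge to that of $F(x)$ uniformly on the unit sphere. Hence $\mathbf a\subseteq F_\nu(x_\nu)+z$ for large $\nu$. It follows that
$$\limsup_\nu v_\nu(\mathbf a)\le v^\circ(\mathbf a)=v(\mathbf a).$$
Along any subsequence, optimal pairs for the perturbed problems have a cluster point. Every such cluster point $(x,z)$ is feasible for $(P_{\mathbf a})$ and satisfies $\psi(z)\le v(\mathbf a)$. If $v(\mathbf a)=\infty$, no such point exists, so $P_\nu(\mathbf a)$ is eventually empty. Otherwise, $P_\nu(\mathbf a)$ is eventually nonempty and $x=x(\mathbf a)$.

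(b) Let $\bar x\in E$, and let $U$ be an open neighbourhood of $\bar x$. By Theorem 4.1, there is $\mathbf b\in\mathcal A$ with $v(\mathbf b)<\infty$ and $x(\mathbf b)\in U$. Let $(x(\mathbf b),z)$ be optimal, and put $G=F(x(\mathbf b))+z$.

Every $\mathbf a\in(\operatorname{int}G)^{n+d}$ satisfies $v(\mathbf a)\le v(\mathbf b)$, and $\mathbf b$ lies in the closure of this open set. By Lemma 2.1(c), there is a nonempty open set $\mathcal V\subseteq\mathcal A$ on which $v<\infty$ and $x(\mathbf a)\in U$.

Suppose that $P_\nu(\mathcal G_\nu)$ misses $U$ along a subsequence. Thin this subsequence so that $\sum\mu(\mathcal A\setminus\mathcal G_\nu)<\mu(\mathcal V)$. Some $\mathbf a\in\mathcal V\cap\mathcal G$ then belongs to all the remaining $\mathcal G_\nu$, which contradicts (a). Thus $\bar x\in\operatorname{Li}P_\nu(\mathcal G_\nu)$. Since lower limits are closed, (b) follows.

(c) Put
$$r_\nu(\mathbf a)=\sup\{\operatorname{dist}(x,E):x\in P_\nu(\mathbf a)\},\qquad\sup\emptyset=0.$$
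This function is Borel. Indeed, for $\varepsilon>0$, the inequality $r_\nu(\mathbf a)\ge\varepsilon$ means that $v_\nu(\mathbf a)$ is finite and equals the optimal value over the compact set $\{x\in S_\nu:\operatorname{dist}(x,E)\ge\varepsilon\}$. Both values are lower semicontinuous in $\mathbf a$.

By (a) and Lemma 2.1(d), $r_\nu\to0$ almost everywhere. Hence there are $\varepsilon_\nu\to0$ for which the sets $\mathcal G_\nu=\{r_\nu\le\varepsilon_\nu\}$ satisfy $\mu(\mathcal G_\nu)\to1$. Then $\operatorname{Ls}P_\nu(\mathcal G_\nu)\subseteq\operatorname{cl}E$, and (b) completes the proof. □

**Remark 5.2.** Theorem 4.1 is what allows one finite-dimensional parameter space to recover all of $\operatorname{cl}E$. In Example 5.1, we have $\mathcal A=\mathbb R^2$. All the spurious solutions $x>0$ come from the strips $1<|a_1-a_2|\le1+1/\nu$, whose probability tends to zero.

Finite reduction also gives a distribution-free stability estimate for sampled reference sets. The proof uses the symmetry argument of Calafiore and Campi [10] for convex programs.

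**Theorem 5.2.** *Let Assumption 2.1 hold. Let $y_1,y_2,\dots$ be independent and identically distributed points of $Y$, whose law has compact support $A$ with $v(A)<\infty$. Put $A_N=\{y_1,\dots,y_N\}$. Then $x(A_N)\to x(A)$ almost surely and, for every $N\ge1$,*
$$\mathbb P\big\{v(A_{N+1})\ne v(A_N)\ \text{ or }\ x(A_{N+1})\ne x(A_N)\big\}\le\frac{n+d}{N+1}.$$

*Proof.* Almost surely $A_N\subseteq A$ and $d_H(A_N,A)\to0$, so convergence follows from Lemma 2.1(c).

Call an index $i\le N+1$ critical if deleting the $i$th sample lowers $v(A_{N+1})$. By Theorem 4.1, some set of at most $n+d$ indices gives the full value, and this set contains every critical index. By symmetry, $N+1$ is critical with probability at most $(n+d)/(N+1)$. If it is not critical, the two values agree, and so do the unique minimizers. □

**Remark 5.3.** Assumption 2.1 is narrower than the setting of [7], since we require a compact feasible set and values that are convex bodies in a finite-dimensional space. We do not know whether Theorem 4.1 holds for merely continuous mappings or for values with empty interior. The constant $n+2d$ in Corollary 4.1(b) is not claimed to be optimal.
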